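# Ultra-Fast Deterministic Nearest Neighbor Search under Edit Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study approximate nearest neighbor search under edit distance, for $n$ database strings and a query of length at most $d$, with no randomness in either the preprocessing or the query. For every $\varepsilon\in[1/\log d,\,1/2]$, we give a data structure that is built in $\mathrm{poly}(n,d)$ time and has worst-case query time $d^{1+\varepsilon}\,\mathrm{poly}\log(nd)$ and approximation $(\log nd)^{O(\log(1/\varepsilon))}$. The approximation is polylogarithmic for fixed $\varepsilon$, and it is $(\log nd)^{O(\log\log d)}$ at query time $d\cdot\mathrm{poly}\log(nd)$.

For fixed $\varepsilon$, a second data structure lowers the preprocessing time to $O((nd)^{1+\varepsilon})$, with approximation $(\log nd)^{O(1/\varepsilon^2)}$. It follows that the edit distance of two length-$d$ strings can be approximated within a polylogarithmic factor in deterministic time $O(d^{1+\varepsilon})$. To our knowledge, all previously published algorithms achieving such a factor in strongly subquadratic time are randomized.

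## 1 Introduction

The *edit distance* $\mathrm{ed}(x,y)$ is the least number of insertions, deletions and substitutions that turn $x$ into $y$. In *$c$-approximate nearest neighbor search*, we preprocess a set $X$ of $n$ strings of length at most $d$. Given a query $q$, we must report a string of $X$ whose distance to $q$ is at most $c$ times the minimum.

In Euclidean space, the corresponding problem has very fast solutions of polynomial size [IM98, KOR98]. A recent paper [UF] showed that their query algorithm need not be randomized: after a randomized preprocessing succeeds, every query is answered correctly in time $d\cdot\mathrm{poly}\log n$. In Hamming space, Indyk [Ind00] obtained a constant approximation with deterministic preprocessing as well. Both results embed the input so that most short blocks of coordinates reflect the distance, and then search each block separately.

For edit distance, the known data structures of polynomial size are weaker.

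- **[Ind04]:** The query time is linear in $d$, but polynomial space gives approximation $d^{\delta}$, for any fixed $\delta>0$.
- **[OR07]:** An embedding into $\ell_1$ gives approximation $2^{O(\sqrt{\log d\log\log d})}$, with query time polynomial in $d$. A recent preprint [OAI26a] shows that this distortion is optimal up to the constant in the exponent. A fixed embedding into $\ell_1$ or $\ell_2$ therefore cannot give approximation $\mathrm{poly}\log d$.
- **[AN25]:** A data-dependent embedding gives approximation $\mathrm{poly}\log d$. The data structure is randomized, and we know of no version with query time close to linear in $d$.

Can one have polylogarithmic approximation, almost-linear query time and determinism together? If the preprocessing must also be fast, the question is already substantial for $n=1$, where estimating the distance to the database means approximating the edit distance of two strings.

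For that problem, near-linear time gives the factors $\sqrt d$ [LMS98] and $d^{1/3+o(1)}$ [BES06]. Later work reached a subpolynomial factor [AO12], the factor $(\log d)^{O(1/\varepsilon)}$ in time $d^{1+\varepsilon}$ [AKO10], a constant factor [CDG+18, AN20], and recently an approximation scheme [OAI26b]. All of these later algorithms are randomized. Repeating one of them often enough for a union bound over all inputs costs a factor of about $d$, which brings the time back to quadratic.

### 1.1 Our results

We answer the question positively. We work on a word RAM with $\Theta(\log nd)$-bit words, over an alphabet of integers bounded by $\mathrm{poly}(nd)$. Logarithms are in base 2.

**Theorem 1.1.** *Let $d\ge4$ and $\varepsilon\in[1/\log d,\,1/2]$. A deterministic algorithm preprocesses any set $X$ of $n$ strings of length at most $d$ in time $\mathrm{poly}(n,d)$. The resulting function* QUERY *is deterministic, and for every string $q$ of length at most $d$ it returns a member of $X$ with*

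$$\mathrm{ed}(q,\mathrm{QUERY}(q))\le(\log nd)^{O(\log(1/\varepsilon))}\cdot\min_{x\in X}\mathrm{ed}(q,x).$$

*Its worst-case running time is $d^{1+\varepsilon}\,\mathrm{poly}\log(nd)$. All implied constants are absolute.*

The choice $\varepsilon=1/\log d$ gives query time $d\cdot\mathrm{poly}\log(nd)$, as in [UF], with approximation $(\log nd)^{O(\log\log d)}$. Our second theorem has almost-linear preprocessing, and also estimates the distance from the query to every database string.

**Theorem 1.2.** *Fix $\varepsilon\in(0,1/2]$. A deterministic algorithm preprocesses any set $X$ of $n$ strings of length at most $d$ in time and space $O((nd)^{1+\varepsilon})$. Afterwards, given any string $q$ of length at most $d$, it deterministically computes, in worst-case time $d^{1+\varepsilon}(\log nd)^{O(1/\varepsilon)}$,*

(a) *a $(\log nd)^{O(1/\varepsilon^2)}$-approximate nearest neighbor of $q$ in $X$, and*

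(b) *an integer vector $\varphi(q)$ of dimension $\mathrm{poly}\log(nd)$ such that*

$$\forall x\in X:\qquad \mathrm{ed}(q,x)\le\|\varphi(q)-\varphi(x)\|_\infty\le(\log nd)^{O(1/\varepsilon^2)}\,\mathrm{ed}(q,x).$$

*The vectors $\varphi(x)$ for $x\in X$ are stored during preprocessing.*

**Corollary 1.3.** *For every fixed $\varepsilon\in(0,1/2]$, a deterministic algorithm estimates the edit distance of two strings of length at most $d$ within a factor $(\log d)^{O(1/\varepsilon^2)}$ in time $O(d^{1+\varepsilon})$.*

Our approximation factors depend on $\log n$ as well as $\log d$, unlike those of [OR07, AN25]. For fixed $\varepsilon$ they are $\mathrm{poly}\log d$ whenever $n\le2^{\mathrm{poly}\log d}$. Corollary 1.3 does not reach the constant factors available with randomness, and its exponent is $O(1/\varepsilon^2)$ where [AKO10] has $O(1/\varepsilon)$.

### 1.2 Our techniques

**Outline of the data structure.** We process substrings in increasing order of length, as in [Ind04, OR07, AO12, AN20]. At each level, a string consists of $\gamma$ pieces, and we already have short vectors representing the pieces. The main step is a deterministic search structure for such strings. Its query time is polynomial in $\gamma$, and it loses only a polylogarithmic factor.

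**Popular and unpopular patterns.** The structure is a tree whose nodes are subsets of the database. At a node, the query approximates its dyadic blocks by *patterns*, from short blocks to long ones. If some pattern is shared by few strings of the node, the query moves to the child that holds those strings. If all its patterns are popular, it obtains a popular pattern close to the whole query. Dichotomies of this kind appear in [Ind01, CDG+18].

A query and its neighbor have to agree on the patterns. We arrange this with the bunches of Thorup and Zwick [TZ05]. Agreement on a block costs an *additive* error, proportional to the number of edits that we tolerate in that block. The errors of the $\log\gamma$ block sizes therefore add, rather than multiply.

**Correctness for all queries.** The query does not know which blocks contain the edits, and an adversary can put them in exactly the blocks that determine its path. We give each block an *allowance* of edits. After every descent of the tree, we raise the allowances of the few blocks that the descent relied on.

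A descent can lose a near neighbor only if it relied on a block whose allowance was too small. Every failure thus reduces a bounded deficit, although the algorithm never learns which descents failed. After $O(\gamma\log\gamma)$ descents, a majority have succeeded. This counting argument takes the place of the uniform convergence argument by which [UF] obtains a majority of good candidates.

**Efficient queries.** With polynomial preprocessing, each block of the query can be replaced by a nearby database substring, as in [Ind04]. Long blocks are few, so $\gamma$ may grow polynomially with the block length. Only $O(\log(1/\varepsilon))$ levels are needed.

**Efficient preprocessing.** For Theorem 1.2, we turn the search results into a sparse graph and embed its metric, following [AO12, AN20]. A query substring must then be placed in this embedding. Placing it at an arbitrary approximate neighbor could square the distortion at each level. The majority guarantee, together with a rule for choosing the scale in the style of Lepskii [Lep90], places it with only a polylogarithmic loss.

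## 2 Our Data Structure

**Notations.** Let $N=nd$ and $\lambda=\lceil\log N\rceil$. We assume that $N$ exceeds a sufficiently large constant, which in Section 2.4 may depend on $\varepsilon$. Smaller inputs are handled by brute force. We write $[m]=\{1,\dots,m\}$, and $\|\cdot\|$ is always the $\ell_\infty$ norm. An *$\ell$-window* of a string is a substring of length $\ell$. Dictionaries are sorted arrays, and ties are broken in a fixed way.

**Fact 2.1.** *For all strings:*

(a) $\mathrm{ed}(uu',vv')\le\mathrm{ed}(u,v)+\mathrm{ed}(u',v')$.

(b) *If $u=u_1\cdots u_m$, then $v$ can be written as $v_1\cdots v_m$, with empty parts allowed, so that $\sum_i\mathrm{ed}(u_i,v_i)=\mathrm{ed}(u,v)$.*

(c) *The lengths of $u$ and $v$ differ by at most $\mathrm{ed}(u,v)$. Prefixes of $u$ and $v$ of equal length are within distance $2\,\mathrm{ed}(u,v)$, and so are suffixes of equal length.*

Parts (a) and (b) follow by joining and cutting alignments. For the second statement of (c), part (b) matches the prefix of $u$ to some prefix of $v$, whose length can then be corrected with at most $\mathrm{ed}(u,v)$ further edits.

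We will pad all strings to a common length with a new letter. Padding at most doubles distances, by (a) and (c). It does not decrease them, since the new letter can be erased throughout an edit sequence.

### 2.1 Construction for one level

**Definition 2.2.** *Let $W\subseteq U$ be sets of strings of length $\ell$, and let $A$ be a positive integer. A map $\varphi:U\to\mathbb Z^k$ with $k\le\lambda^4$ is an $A$-sketch for $W$ if*

$$\forall u\in U,\ w\in W:\qquad\mathrm{ed}(u,w)\le\|\varphi(u)-\varphi(w)\|\le A\,\mathrm{ed}(u,w).$$

In Sections 2.1 and 2.2, $\ell$ is a positive even integer, $\gamma\ge\lambda$ is a power of two, and

$$b=3\ell/2,\qquad \ell'=\gamma b.$$

Let $V$ be a set of $M\ge1$ strings of length $\ell'$, and let $\varphi:U\to\mathbb Z^k$ be an $A$-sketch for the set of their $\ell$-windows. A string of length $\ell'$ is *admissible* if all its $\ell$-windows lie in $U$. In particular, members of $V$ are admissible.

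We access an admissible string only by asking for the $\varphi$-value of the window at a given position, which takes time $\lambda^{O(1)}$. The numbers $M,\ell',A$ and the entries of $\varphi$ are bounded by $N^{O(1)}$.

**Proposition 2.3.** *For every integer $K\ge1$, there are positive integers $\beta\le\lambda^{O(1)}$ and $T\le\gamma^{O(1)}$ such that the following holds for every integer $r\in[1,2\ell']$. In deterministic time $M^{1+O(1/K)}\gamma^{K+O(1)}$, one can list a family of nonempty subsets of $V$, called clusters, and build a procedure* SEARCH. *On an admissible string $q$, this procedure runs $T$ rounds in total deterministic time $\gamma^{K+O(1)}$. Each round returns a pointer to a cluster, or nothing. Moreover:*

(a) *Every cluster has diameter at most $\beta Ar$, and every member of a returned cluster is within distance $\beta Ar$ of $q$.*

(b) *For every $v\in V$ with $\mathrm{ed}(q,v)\le r$, more than $T/2$ rounds return a cluster containing $v$.*

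We use the parameters

$$B=\gamma^K,\qquad H=1+\lfloor\log_BM\rfloor,\qquad L=1+\log\gamma,\qquad T=10\gamma L+1,$$

$$s=\lambda^2,\qquad\eta=r/\gamma,\qquad R=288(2k+1+3s)LH\cdot Ar,\qquad\beta=6R/(Ar).$$

Note that $\beta$ and $T$ do not depend on $r$.

**Cuts and segments.** Let $g=\max\{1,\lfloor\eta\rfloor\}$, so that $g\ge\eta/2$. A position in $\{0,\dots,\ell'\}$ is a *cut* if it is a multiple of $g$ or of $b$. Rounding a position down to a cut moves it by at most $g-1\le\eta$. A *segment* is the part of an admissible string between two cuts, together with its location. It may be empty.

**Patterns.** For a segment $u$, let $\sigma(u)=\big||u|-b\big|$. If $\sigma(u)\le b/3$, that is, if $\ell\le|u|\le2\ell$, let $\Phi(u)\in\mathbb Z^{2k}$ consist of the $\varphi$-values of the first and last $\ell$-windows of $u$. Otherwise let $\Phi(u)=0$.

An *atom* is a vector $z\in\mathbb R^{2k}$. We define

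$$\mathrm{cost}(u,z)=A\sigma(u)+\min\{b,\ 3\sigma(u)+\|\Phi(u)-z\|\}.$$

A *pattern* of length $m\le\gamma$ is a sequence $z=z_1\cdots z_m$ of atoms. For a segment $u$, let

$$f(u,z)=\min\Big\{R,\ \min_{u=u_1\cdots u_m}\sum_{i=1}^m\mathrm{cost}(u_i,z_i)\Big\},$$

where the inner minimum ranges over the splittings of $u$ into $m$ segments. The entries of every atom we use will be multiples of $1/\gamma$ of magnitude $N^{O(1)}$, so all arithmetic is exact.

**Lemma 2.4.** *Let $u$ be a segment, let $v$ be a segment of a member of $V$, and let $z$ be a pattern of length $m$.*

(a) *If $u=u'u''$ is split at a cut and $z=z'z''$, then $f(u,z)\le f(u',z')+f(u'',z'')$.*

(b) $|f(u,z)-f(v,z)|\le6A\,(\mathrm{ed}(u,v)+2m\eta)$.

(c) *If $f(u,z)<R$ and $f(v,z)<R$, then $\mathrm{ed}(u,v)\le6R$.*

(d) *The value $f(u,z)$ can be computed in time $\gamma^{O(1)}$.*

*Proof.* We first show that for a single atom $z$,

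$$|\mathrm{cost}(u,z)-\mathrm{cost}(v,z)|\le6A\,\mathrm{ed}(u,v),\tag{1}$$

$$\mathrm{ed}(u,v)\le3\,(\mathrm{cost}(u,z)+\mathrm{cost}(v,z)).\tag{2}$$

Let $e=\mathrm{ed}(u,v)$, so that $|\sigma(u)-\sigma(v)|\le e$. If $\sigma(u),\sigma(v)\le b/3$, then $\|\Phi(u)-\Phi(v)\|\le2Ae$ by Fact 2.1(c), and the costs differ by at most $Ae+3e+2Ae$. Otherwise one of the two minima in the costs equals $b$ and the other is at least $b-3e$, so the costs differ by at most $Ae+3e$. This proves (1).

For (2), suppose first that one of the minima equals $b$. Then $e\le\max\{|u|,|v|\}\le b+\sigma(u)+\sigma(v)$, which is at most the sum of the costs.

Otherwise both lengths lie in $[\ell,2\ell]$. Put $t=\|\Phi(u)-z\|+\|\Phi(v)-z\|$. The first $\ell$-windows of $u$ and $v$ are within distance $t$, and so are the last ones. Removing the first windows from $u$ and $v$ leaves suffixes of the last windows. By Fact 2.1(c), these remainders are within distance $2t+\sigma(u)+\sigma(v)$. Hence $e\le3t+\sigma(u)+\sigma(v)$, which gives (2).

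Part (a) follows by joining splittings.

For (b), take an optimal splitting of one segment and transfer it to the other by Fact 2.1(b). Round the new boundaries down to cuts. They stay in order and inside the segment, and each part changes by at most $2\eta$ edits. Now sum (1) over the parts. The argument works in both directions, and truncation at $R$ preserves the bound.

Part (c) follows by summing (2) over the two optimal splittings and applying Fact 2.1(a).

For (d), suppose $u$ starts at position $p$. In a splitting of cost below $R$, the $i$-th boundary is within $R/A\le\beta r$ of $p+ib$. This leaves $O(\beta\gamma)$ cuts for each boundary, and dynamic programming finds the best choice. □

The next lemma lets a query choose a pattern that its neighbor has anticipated. The sets in its proof are the bunches of [TZ05], built with greedy hitting sets as in [RTZ05].

**Lemma 2.5.** *Let $P$ be a set of patterns of equal length and $Y$ a set of segments, both of size $N^{O(1)}$. In time $(|P|+1)(|P|+|Y|)\gamma^{O(1)}$, one can compute a function $\mathrm{rank}:P\to\{0,\dots,s\}$ and, for each $v\in Y$, a set $\mathrm{bunch}(v)\subseteq P$ of size at most $s(s+1)$, with the following property. Suppose that $v\in Y$, $\theta>0$, and a segment $u$ satisfies $|f(u,z)-f(v,z)|\le\theta$ for all $z\in P$. Then every minimizer over $P$ of*

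$$f(u,z)-3\theta\cdot\mathrm{rank}(z)\tag{3}$$

*belongs to $\mathrm{bunch}(v)$.*

*Proof.* Compute all values $f(v,z)$ and set $P^0=P$. Given $P^i$, let $Q^i(v)$ consist of the $s$ patterns of $P^i$ with the smallest values $f(v,\cdot)$. If $|P^i|\le s$, let $Q^i(v)=P^i$ and stop.

Otherwise, greedily choose a set $P^{i+1}\subseteq P^i$ that meets every $Q^i(v)$. Each greedy step meets at least an $s/|P^i|$ fraction of the remaining sets. After $\lfloor|P^i|/2\rfloor\ge|P^i|/3$ steps, at most $|Y|e^{-s/3}<1$ sets remain. Thus $|P^{i+1}|\le|P^i|/2$, and the process stops at some index $i\le s$.

Let $\mathrm{rank}(z)$ be the largest $i$ with $z\in P^i$, and let $\mathrm{bunch}(v)=\bigcup_iQ^i(v)$. The size and time bounds follow.

Suppose a minimizer $z$ of rank $i$ is not in $Q^i(v)$. Then $|P^i|>s$, so there is a pattern $z'\in Q^i(v)\cap P^{i+1}$. We have $f(v,z')\le f(v,z)$, and hence $f(u,z')\le f(u,z)+2\theta$. Since $z'$ has larger rank, its value in (3) is strictly smaller, a contradiction. □

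**Labels of single pieces.** For a single piece we use shifted grids, as in [Cha98]. Given $\theta>0$, consider $2k+1$ grids in $\mathbb R^{2k}$. Their cells are half-open cubes of side $2\theta(2k+1)$, and they are shifted by $2\theta j\cdot(1,\dots,1)$ for $j=0,\dots,2k$.

For every point $x$, one of these grids has a cell containing the whole ball of radius $\theta$ around $x$. Indeed, each interval $(x_i-\theta,x_i+\theta]$ contains exactly one multiple of $2\theta$, so each of the $2k$ coordinates rules out only one grid.

For a segment $u$ of length $b$, let $\mathrm{label}(u,\theta)$ be the zero atom if $\theta\ge b$. Otherwise, let it be the center of such a cell for $x=\Phi(u)$. In both cases,

$$f(u,\mathrm{label}(u,\theta))\le(2k+1)\theta.\tag{4}$$

**Blocks, views and lists.** A *block* is a dyadic subinterval $I$ of $[\gamma]$. There are fewer than $2\gamma$ blocks, of $L$ different sizes. If $|I|>1$, we write $I_1,I_2$ for its halves.

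For $I=\{i+1,\dots,j\}$, let $q_I$ be the segment of $q$ between positions $ib$ and $jb$. A *view* of $v\in V$ at $I$ is a segment of $v$ whose endpoints are within $2r$ of $ib$ and $jb$, respectively. Each $v$ has $O(\gamma^2)$ views at $I$.

At a node of the tree, each string $v$ has a list $\mathcal L_I(v)$ of patterns of length $|I|$.

- If $|I|=1$, the list contains the zero atom. For each view $v'$ of $v$ at $I$ and each $\theta\in\{6A\eta y:y\in[T]\}$, it also contains the centers of the $2k+1$ grid cells that contain $\Phi(v')$.
- If $|I|>1$, the list contains all concatenations $z'z''$ in which $z'$ is in the bunch of a view of $v$ at $I_1$ and $z''$ is in the bunch of a view of $v$ at $I_2$. These are the bunches computed at the same node, on Line 5 below.

Every list has size $\gamma^{O(1)}$, with an exponent independent of $K$.

---

**Algorithm 1** Deterministic search for one level and one radius

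1. **procedure** PREPROCESS($S$)  ▷ Builds a node. The root has $S=V$.
2. &emsp;**for** each block $I$, in increasing order of size **do**
3. &emsp;&emsp;Compute $\mathcal L_I(v)$ for all $v\in S$. Let $S_{I,z}=\{v\in S:z\in\mathcal L_I(v)\}$.
4. &emsp;&emsp;Let $P_I=\{z:|S_{I,z}|>|S|/B\}$.  ▷ The popular patterns.
5. &emsp;&emsp;Apply Lemma 2.5 to $P_I$ and all views at $I$ of members of $S$.
6. &emsp;&emsp;For each $z\notin P_I$ with $S_{I,z}\ne\varnothing$, build the child $(I,z)$ by PREPROCESS($S_{I,z}$).
7. &emsp;For each $z\in P_{[\gamma]}$, store $C_z=\{v\in S:f(v,z)<R\}$ as a cluster if it is nonempty.
8. **procedure** DESCEND($q,y$)
9. &emsp;Start at the root. Let $J=\varnothing$, and let $\theta_I=6A\eta y_I$ for every block $I$.
10. &emsp;**for** each block $I$, in increasing order of size **do**  ▷ Uses the current node.
11. &emsp;&emsp;Let $z_I=\mathrm{label}(q_I,\theta_I)$ if $|I|=1$, and $z_I=\hat z_{I_1}\hat z_{I_2}$ otherwise.
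12. &emsp;&emsp;**if** $z_I\in P_I$ **then** let $\hat z_I$ minimize $f(q_I,z)-3\theta_I\,\mathrm{rank}(z)$ over $z\in P_I$.
13. &emsp;&emsp;**else**
14. &emsp;&emsp;&emsp;Add $I$ to $J$ if $|I|=1$, and add $I_1,I_2$ to $J$ otherwise.
15. &emsp;&emsp;&emsp;If the child $(I,z_I)$ exists, move to it and restart Line 10. If not, **return** (nothing, $J$).
16. &emsp;**return** the cluster $C_{z_{[\gamma]}}$ of the current node (nothing if it is empty), and $J$.
17. **procedure** SEARCH($q$)
18. &emsp;Set the allowance $y_I=1$ for every block $I$.
19. &emsp;**repeat** $T$ times: let $(C,J)=$ DESCEND($q,y$), output $C$, and add 1 to $y_I$ for each $I\in J$.

---

### 2.2 Correctness of Algorithm 1

A child is smaller than its parent by a factor of at least $B$. A descent therefore visits at most $H$ nodes, and $|J|\le2H$. In every round we thus have $y_I\in[T]$ for all $I$, and $\sum_Iy_I\le2\gamma+2HT\le24\gamma LH$. Consequently,

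$$\sum_I\theta_I\le144\,LH\cdot Ar.\tag{5}$$

**Claim 2.6.** *If a descent reaches Line 16, then $f(q,z_{[\gamma]})\le R/2$.*

*Proof.* At the last node we have $z_I\in P_I$ for all $I$. Comparing $\hat z_I$ with $z_I$ on Line 12 gives

$$f(q_I,\hat z_I)\le f(q_I,z_I)+3s\theta_I.$$

If $|I|>1$, Lemma 2.4(a) gives $f(q_I,z_I)\le f(q_{I_1},\hat z_{I_1})+f(q_{I_2},\hat z_{I_2})$. If $|I|=1$, we use (4). Summing over all blocks and applying (5),

$$f(q,z_{[\gamma]})\le(2k+1+3s)\sum_I\theta_I\le R/2.\qquad\square$$

Now fix an admissible $q$ and a string $v\in V$ with $\mathrm{ed}(q,v)\le r$. Split $q$ into $\gamma$ parts of length $b$, and transfer this splitting to $v$ by Fact 2.1(b). The $i$-th boundary in $v$ is within $r$ of $ib$. Round these boundaries down to cuts, and let $v_I$ be the concatenation of the resulting parts with indices in $I$. Since $\eta\le r$, each $v_I$ is a view of $v$ at $I$. Define

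$$e_I=\mathrm{ed}(q_I,v_I)+2|I|\eta.$$

Over the blocks of any one size, the distances $\mathrm{ed}(q_I,v_I)$ sum to at most $r+2\gamma\eta=3r$, and the terms $2|I|\eta$ sum to $2r$. Hence

$$\sum_Ie_I\le5rL.\tag{6}$$

The numbers $e_I$ depend neither on the node nor on the round.

**Definition 2.7.** *A block $I$ is covered in a round if $\eta y_I\ge e_I$ at the start of that round.*

**Claim 2.8.** *If all blocks in the set $J$ produced by a round are covered, then the round returns a cluster containing $v$.*

*Proof.* We show that $v$ belongs to every node visited. This holds at the root. Suppose that $v$ belongs to the current node and the descent reaches Line 14 at a block $I$. It suffices to prove that $z_I\in\mathcal L_I(v)$, since then the child $(I,z_I)$ exists and contains $v$.

Suppose $|I|=1$, so that $I$ is covered. If $\theta_I\ge b$, then $z_I$ is the zero atom, which is in the list. Otherwise $\sigma(v_I)\le e_I\le\theta_I/(6A)<b/3$, and Fact 2.1(c) gives

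$$\|\Phi(q_I)-\Phi(v_I)\|\le2Ae_I\le\theta_I.$$

The cell with center $z_I$ therefore contains $\Phi(v_I)$, so $z_I$ is in the list.

Suppose $|I|>1$, so that $I_1$ and $I_2$ are covered. For $j=1,2$, Lemma 2.4(b) gives

$$|f(q_{I_j},z)-f(v_{I_j},z)|\le6Ae_{I_j}\le\theta_{I_j}\qquad\text{for all }z\in P_{I_j}.$$

By Lemma 2.5, $\hat z_{I_j}\in\mathrm{bunch}(v_{I_j})$. Hence $z_I=\hat z_{I_1}\hat z_{I_2}$ is in the list.

The descent thus reaches Line 16 at a node containing $v$. By Claim 2.6 and Lemma 2.4(b), $f(v,z_{[\gamma]})\le R/2+18Ar<R$. So $v$ is in the returned cluster. □

**Lemma 2.9.** *At most $5\gamma L$ rounds fail to return a cluster containing $v$.*

*Proof.* Consider the deficit

$$\sum_I\max\{0,\ \lceil e_I/\eta\rceil-y_I\}.$$

It is a nonnegative integer and never increases. By (6), it starts at no more than $\sum_Ie_I/\eta\le5\gamma L$. If a round fails, Claim 2.8 gives a block $I\in J$ that is not covered. The term of this block is positive, and Line 19 lowers it by one. □

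*Proof of Proposition 2.3.* Every member of a cluster $C_z$ satisfies $f(\cdot,z)<R$. By Claim 2.6, so does every query for which $C_z$ is returned. Part (a) now follows from Lemma 2.4(c), as $6R=\beta Ar$. Part (b) follows from Lemma 2.9, as $5\gamma L<T/2$.

It remains to bound the running times. Since lists have size $\gamma^{O(1)}$, a node $S$ has

$$|P_I|\le\min\{B,|S|\}\cdot\gamma^{O(1)}.$$

By Lemmas 2.4(d) and 2.5, the node and its clusters are built in time $|S|B\gamma^{O(1)}$. Its children have total size at most $\gamma^{c_0}|S|$, for an absolute constant $c_0\ge1$. The depth of the tree is at most $\log_BM$, so the sizes of all nodes sum to at most

$$2M\gamma^{c_0\log_BM}=2M^{1+c_0/K}.$$

This gives the preprocessing bound. A search makes at most $TH$ visits to nodes, each taking time $B\gamma^{O(1)}$. □

### 2.3 Efficient queries

We obtain sketches from the following lemma. It combines two standard ideas, ball carving [ABCP98] and coordinates that measure the distance to a set [Bou85]. We include a proof because both determinism and near-linear time are needed.

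**Lemma 2.10.** *Let $G$ be a connected graph with $m\le N^{O(1)}$ edges and positive integer weights bounded by $N^{O(1)}$. In deterministic time $(m+1)\lambda^{O(1)}$, one can compute a map $\psi$ from its vertices to integer vectors of dimension $O(\lambda^3)$ such that, for a positive integer $\alpha=O(\lambda)$ and all vertices $x,x'$,*

$$d_G(x,x')\le\|\psi(x)-\psi(x')\|\le\alpha\,d_G(x,x').$$

*Proof.* The case $m=0$ is trivial. Let $\tau=\lceil2\log(2m)\rceil$. For each power of two $\rho\ge1$ up to the total edge weight, we partition the vertices into *groups*, in phases.

A phase starts with $G'=G$, and the vertices not yet in a group are *active*. While an active vertex exists, choose one, and let $Z_t$ be the ball of radius $t\rho$ around it in $G'$. Take the least integer $t\ge0$ such that, from $Z_t$ to $Z_{t+1}$, both the number of active vertices and the sum of the $G$-degrees grow by a factor of at most two. The product of these two quantities lies in $[1,(2m)^2]$, so $t\le\tau$. Make the active vertices of $Z_t$ a group, delete $Z_t$ from $G'$, and make all of $Z_{t+1}$ inactive for the rest of the phase.

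Each phase groups at least half of the vertices that were active at its start, so there are $O(\lambda)$ phases. The cost of exploring $Z_{t+1}$ with Dijkstra's algorithm is charged to the degrees of the deleted vertices. A phase thus takes time $m\lambda^{O(1)}$.

Throughout a phase, every active vertex has $G$-distance more than $\rho$ from every deleted vertex. To see this inductively, take a path of length at most $\rho$ from an active vertex to $Z_t$. It avoids all previously deleted vertices, so it lies in $G'$. Its starting vertex is then in $Z_{t+1}$ and becomes inactive. It follows that distinct groups of one phase are more than $\rho$ apart. Each group has diameter at most $2\tau\rho$.

Number the groups of each phase in binary. For each $\rho$, phase, bit position and bit value, take the union of the groups whose number has that bit value. If the union is nonempty, use the distance to it as a coordinate. Also use the bits of a vertex identifier as coordinates. These $O(\lambda^3)$ coordinates are all 1-Lipschitz, and each is computed in time $m\lambda^{O(1)}$.

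If $0<d_G(x,x')<2\tau+1$, an identifier bit differs by 1. For larger distances, choose $\rho$ with

$$(2\tau+1)\rho\le d_G(x,x')<2(2\tau+1)\rho.$$

In the phase that groups $x$, at most one group is within $\rho/2$ of $x'$, and it is not the group of $x$. Some union contains the group of $x$ and omits that group, if there is one. The corresponding coordinate differs by more than $\rho/2$. Multiplying all coordinates by $\alpha=4(2\tau+1)$ completes the proof. □

*Proof of Theorem 1.1.* We use Proposition 2.3 with $K=1$. Let $c\ge1$ be an absolute constant such that time $\gamma^c$ suffices to run SEARCH for all powers of two $r<2\ell'$ and to look up a tuple of $O(\gamma)$ words in a dictionary.

**Levels.** Set $\ell_0=2$. While $\ell_i<d$, let $\gamma_i$ be the least power of two that is at least

$$\max\big\{\lambda,\ \min\{(d^\varepsilon\ell_i)^{1/c},\ d/\ell_i\}\big\},$$

and set $\ell_{i+1}=3\gamma_i\ell_i/2$. Let $D=\ell_h$ be the last length. Then $d\le D\le3\lambda d$.

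If $\ell_{i+1}<d$, then $\gamma_i<d/\ell_i$, which forces $\gamma_i\ge(d^\varepsilon\ell_i)^{1/c}$. Hence $d^\varepsilon\ell_{i+1}\ge(d^\varepsilon\ell_i)^{1+1/c}$. Since $d^\varepsilon\ell_0\ge d^\varepsilon$ and $d^\varepsilon\ell_{h-1}\le d^2$, we get $h=O(\log(1/\varepsilon))$.

**Preprocessing.** Pad the database to length $D$, and let $W_i$ be the set of its distinct $\ell_i$-windows. Give each one an identifier. Store each member of $W_{i+1}$ in a dictionary, as the tuple of identifiers of its $3\gamma_i/2$ consecutive parts of length $\ell_i$.

Let $U_i\supseteq W_i$ be the set of $\ell_i$-windows of the strings $ww'$ with $w,w'\in W_i$. Compute all edit distances within $U_i$, and apply Lemma 2.10 to the resulting complete graph. This gives an $A$-sketch on $U_i$ with $A=O(\lambda)$. Tabulate it by the identifiers of $w,w'$ and the offset of the window.

For each $i<h$ and each power of two $r<2\ell_{i+1}$, apply Proposition 2.3 to $V=W_{i+1}$ with this sketch. The whole preprocessing takes time $N^{O(1)}$.

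**Query.** Pad $q$ to length $D$. For each $i$, cut it into consecutive *chunks* of length $\ell_i$. For such a chunk $u$, let $\mathrm{opt}(u)=\min_{w\in W_i}\mathrm{ed}(u,w)$. We compute the identifier of an *anchor* $a(u)\in W_i$ with

$$\mathrm{ed}(u,a(u))\le\mu_i\,\mathrm{opt}(u),$$

where the factors $\mu_i$ are determined below. For $i=0$, take $u$ itself if $u\in W_0$, and any member of $W_0$ otherwise. This gives $\mu_0=2$.

Let $u=u_1\cdots u_m$ be a chunk of length $\ell_{i+1}$, split into chunks of length $\ell_i$, and put $\tilde u=a(u_1)\cdots a(u_m)$. This string is admissible, and the table gives access to it without writing it out. If $\tilde u\in W_{i+1}$, let $a(u)=\tilde u$. Otherwise, run SEARCH($\tilde u$) at every radius, and let $a(u)$ be a member of a cluster returned at the smallest radius that returns one. By Proposition 2.3, in both cases

$$\mathrm{ed}(\tilde u,a(u))\le2\beta A\min_{w\in W_{i+1}}\mathrm{ed}(\tilde u,w).\tag{7}$$

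Let $w\in W_{i+1}$ be nearest to $u$, and split it as $w_1\cdots w_m$ by Fact 2.1(b). Each $w_j$ can be shortened, or extended inside $w$, to length $\ell_i$ with at most $\mathrm{ed}(u_j,w_j)$ edits. Thus $\sum_j\mathrm{opt}(u_j)\le2\,\mathrm{opt}(u)$, and so $\mathrm{ed}(u,\tilde u)\le2\mu_i\,\mathrm{opt}(u)$. By (7) and the triangle inequality, we may take

$$\mu_{i+1}=2\mu_i+2\beta A(2\mu_i+1)\le\lambda^{O(1)}\mu_i.$$

The set $W_h$ is the padded database. The anchor of the whole query therefore gives approximation $2\mu_h=\lambda^{O(\log(1/\varepsilon))}$.

Finally, $\gamma_i^c\le2^c\max\{\lambda^c,d^\varepsilon\ell_i\}$. The chunks of length $\ell_{i+1}$ thus take total time $(D/\ell_{i+1})\gamma_i^c\le d^{1+\varepsilon}\lambda^{O(1)}$. Summing over the $h=O(\lambda)$ levels proves the theorem. □

### 2.4 Efficient preprocessing

The preceding construction computes exact distances between all pairs of windows. To avoid this, we build each sketch from the previous one. The new sketch is defined on all strings of its length, so it also applies to the windows of a future query.

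**Lemma 2.11.** *In the setting of Section 2.1, suppose that $U$ contains all strings of length $\ell$. Let $K\ge1$ be an integer with $\gamma^K\le N$. After deterministic preprocessing in time $M^{1+O(1/K)}\gamma^{K+O(1)}$, there is an $A'$-sketch $\varphi'$ for $V$, defined on all strings of length $\ell'$, with $A'\le\lambda^{O(1)}A$. For any such string $q$, both $\varphi'(q)$ and an $A'$-approximate nearest neighbor of $q$ in $V$ are computed deterministically in time $\gamma^{K+O(1)}$.*

*Proof.* A *scale* is a power of two $r$ with $1\le r<2\ell'$. Apply Proposition 2.3 at every scale, and run SEARCH on every member of $V$.

**The graph.** Form a bipartite graph $G$ between $V$ and the clusters of all scales. Join a cluster of scale $r$ to each of its members, and to each $v\in V$ whose search returned it, by edges of weight $\beta Ar$.

By Proposition 2.3(a), any two neighbors of this cluster are within edit distance $2\beta Ar$. Hence $d_G\ge\mathrm{ed}$ on $V$. Conversely, let $v,w\in V$ be distinct, and let $r$ be the least scale that is at least $\mathrm{ed}(v,w)$. Proposition 2.3(b) gives

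$$d_G(v,w)\le2\beta Ar\le4\beta A\,\mathrm{ed}(v,w).$$

In particular, $G$ is connected. Let $\psi$ and $\alpha$ be given by Lemma 2.10, and put $\Delta=2\alpha\beta A$. Then

$$\forall v,w\in V:\qquad\mathrm{ed}(v,w)\le\|\psi(v)-\psi(w)\|\le2\Delta\,\mathrm{ed}(v,w).\tag{8}$$

Moreover, two members of one cluster of scale $r$ have $\psi$-distance at most $\Delta r$.

For $v\in V$, define $\varphi'(v)=(2\psi(v),0)$. A string $q$ equals $v$ exactly when their $3\gamma/2$ consecutive parts of length $\ell$ have the same $\varphi$-values. A dictionary lookup therefore handles the case $q\in V$. From now on, assume that $q\notin V$.

**One candidate per scale.** At scale $r$, run SEARCH($q$) and take one member from the cluster of each round that returns one. These candidates are counted with multiplicity. Let $a_r$ be a candidate that has more than $T/2$ candidates within $\psi$-distance $2\Delta r$ of it. If there is no such candidate, $a_r$ is undefined. By Proposition 2.3(a), whenever $a_r$ is defined,

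$$\mathrm{ed}(q,a_r)\le\beta Ar.\tag{9}$$

Suppose that $w\in V$ satisfies $\mathrm{ed}(q,w)\le r$. By Proposition 2.3(b), more than $T/2$ candidates share a cluster of scale $r$ with $w$, and so are within $\psi$-distance $\Delta r$ of $w$. Any of them qualifies, so $a_r$ is defined. Since two majorities intersect,

$$\|\psi(a_r)-\psi(w)\|\le3\Delta r.\tag{10}$$

**Choosing the scale.** Call a scale $r$ *stable* if, for every scale $r'\ge r$, the candidate $a_{r'}$ is defined and $\|\psi(a_r)-\psi(a_{r'})\|\le6\Delta r'$. By (10), every scale that is at least $\min_{w\in V}\mathrm{ed}(q,w)$ is stable. This includes the largest scale. Let $r_0$ be the least stable scale, and define

$$\varphi'(q)=\big(2\psi(a_{r_0}),\ 2\beta Ar_0\big).$$

Fix any $w\in V$. By (8) and (9),

$$\mathrm{ed}(q,w)\le\beta Ar_0+\|\psi(a_{r_0})-\psi(w)\|\le\|\varphi'(q)-\varphi'(w)\|.$$

For the upper bound, let $r$ be the least scale that is at least $\mathrm{ed}(q,w)$. Then $r_0\le r<2\,\mathrm{ed}(q,w)$. Stability of $r_0$ and (10) give $\|\psi(a_{r_0})-\psi(w)\|\le9\Delta r$. Also $\beta Ar_0\le\Delta r$. Hence

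$$\|\varphi'(q)-\varphi'(w)\|\le18\Delta r\le36\Delta\,\mathrm{ed}(q,w).$$

The dimension of $\varphi'$ is $O(\lambda^3)\le\lambda^4$. So $\varphi'$ is an $A'$-sketch with $A'=36\Delta$. By (9), we also have $\mathrm{ed}(q,a_{r_0})\le2\beta A\,\mathrm{ed}(q,w)$ for every $w\in V$, so $a_{r_0}$ is the required neighbor.

The graph has $M^{1+O(1/K)}\gamma^{K+O(1)}$ edges, and it is built and embedded within a bound of the same form. Evaluating $\varphi'(q)$ takes $O(\lambda)$ searches and $\gamma^{O(1)}$ further time. □

*Proof of Theorem 1.2.* Let $K=\lceil C/\varepsilon\rceil$ and $\delta=\varepsilon/(CK)$, for a sufficiently large absolute constant $C$. Let $\gamma$ be the least power of two that is at least $\max\{\lambda,d^\delta\}$. Every factor $\gamma^{K+O(1)}$ below is then at most $d^{\varepsilon/3}\lambda^{O(1/\varepsilon)}$. In particular, $\gamma^K\le N$ for large $N$.

Set $\ell_0=2$ and $\ell_{i+1}=3\gamma\ell_i/2$. Let $h\ge1$ be the first index with $\ell_h\ge d$. Then $h=O(1/\varepsilon^2)$ and $D=\ell_h=O(\gamma d)$. Pad the database to length $D$, and let $W_i$ be the set of its distinct $\ell_i$-windows, so that $|W_i|\le nD$.

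For a string of length 2, let $\varphi_0$ be twice the vector of the bits of its letters. This is a 2-sketch. Suppose we have stored the value of $\varphi_i$ at every position of the database. Sorting tuples of these values identifies the distinct members of $W_{i+1}$, and we represent each by one occurrence. Lemma 2.11 then gives a sketch $\varphi_{i+1}$ for $W_{i+1}$, whose values we again store at every position.

All distortions are at most $\lambda^{O(h)}=\lambda^{O(1/\varepsilon^2)}\le N$, so all numbers stay within the required polynomial bounds. The total time and space are at most

$$h\,(nD)^{1+O(1/K)}\gamma^{K+O(1)}=O(N^{1+\varepsilon}).$$

Given a query, pad it to length $D$. For $i=0,\dots,h$ in turn, compute $\varphi_i$ on all its $\ell_i$-windows, using the values from the previous level. This takes time

$$hD\gamma^{K+O(1)}\le d^{1+\varepsilon}\lambda^{O(1/\varepsilon)}.$$

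Since $W_h$ is the padded database, the last evaluation gives both the neighbor in (a) and the vector in (b). Padding costs a further factor of at most two. □

*Proof of Corollary 1.3.* Given strings $x$ and $x'$, apply Theorem 1.2 with $\varepsilon/2$ to $X=\{x\}$, query $x'$, and output $\|\varphi(x')-\varphi(x)\|$. □
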